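# On the Optimality of do-Shapley Values and the Limits of Measuring Causal Contributions

Claude

*Autonomous unpublished manuscript*

## Abstract

The do-Shapley value divides a causal effect among its causes, but hidden confounding can make it unidentifiable or hard to estimate. We ask whether any other measure does better. We allow every measure, linear or not, that satisfies three axioms of Jung et al. (2022): perfect assignment, causal irrelevance and causal symmetry. The graph is known and the models are discrete and positive.

First, with unrestricted finite domains, no such measure is identifiable from observational data unless the do-Shapley value is. Second, we drop symmetry and characterize when any identifiable measure exists, for every collection of observational and experimental distributions. For observational data the criterion can be checked in polynomial time. Third, we consider estimation with a baseline covariate and black-box estimates of the mechanisms, when all variables but the outcome have at least three values. We prove a minimax lower bound common to all measures satisfying the three axioms. The do-Shapley value attains it, up to constants depending on the graph, domains and positivity level, in two cases: when it is identifiable and all non-outcome variables receive credit, and when no credited variable has a bidirected path to one of its children.

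## 1. Introduction

Once a joint causal effect has been established, one usually wants to know how much of it is due to each cause. Jung et al. (2022) proposed axioms for such a division and derived the *do-Shapley value* from them. They gave a sufficient condition for identifying it from observational data, and estimators for two classes of graphs. Later work made the value easier to compute and its identifiability easier to check (Parafita et al., 2025; Witter et al., 2026).

These results concern one measure. When it cannot be learned from the data, they do not say whether to choose another measure or give up the question.

**Example 1.** *A discount $A$ raises product usage $B$, which raises customer retention $Y$. An unrecorded need for the product affects both $A$ and $B$. The joint effect of $A$ and $B$ is identifiable. The effect of $A$ alone is not, and neither are the do-Shapley values. Could a different fair division of the joint effect be identifiable?*

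There are many candidates, since the uniqueness theorem of Jung et al. uses a fourth, least-squares axiom that forces linearity. Without it, one may use a nonlinear solution such as the prenucleolus (Peleg & Sudhölter, 2007), or a rule designed for the graph at hand. We study all of these at once. Our contributions are as follows.

1. [Sec. 3] We show that, up to a common scale, the unidentifiable effects can be prescribed independently of one another without changing the data.

2. [Sec. 4] For observational data and unrestricted finite domains, we prove that if any measure satisfying the three axioms identifies a feature's contribution, so does the do-Shapley value. The answer in Example 1 is therefore no.

3. [Sec. 4] Without symmetry, we characterize when an identifiable measure exists. On some graphs a total effect can be identifiable and nonzero while each cause, taken singly, is irrelevant in some model that fits the data exactly.

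4. [Sec. 5] Given a baseline covariate and black-box mechanism estimates, we determine the best rate at which any measure satisfying the three axioms can be estimated, in the two cases named in the abstract. New estimators of the do-Shapley value attain it. Both cases allow hidden confounding.

All proofs are in the appendix.

## 2. Preliminaries

**Notation.** $G$ is an acyclic graph with directed and bidirected edges on topologically ordered variables $\mathbf O$. Every variable is an ancestor of the last one, $Y$. We take $Y\in\{-1,1\}$; a bounded outcome can be rescaled and replaced by a coin with the same mean. A *district* is a c-component of $G$.

**Structural Causal Models.** A *model* is a structural causal model compatible with $G$, with finite domains and $P(\mathbf o)>0$, together with a value $\mathbf v$ to be explained. Mechanisms may ignore some of their arguments.

Credit is assigned to a nonempty set $X\subseteq\mathbf O\setminus\{Y\}$ of *features*. The other variables are measured covariates or mediators. We speak of *full attribution* when $X=\mathbf O\setminus\{Y\}$, which is the main setting of Jung et al. The *game* of a model is
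$$\nu(S)=\mathbb E[Y\mid do(\mathbf v_S)],\qquad S\subseteq X,$$
and its *total effect* is $\nu(X)-\nu(\emptyset)$.

Let $D_S$ be the set of ancestors of $Y$, including $Y$, after $S$ is deleted from $G$. Both $\nu(S)$ and $D_{S\cup T}$ depend on $S$ only through $D_S$.

**Causal Effect Identification.** Write $Q[A](\mathbf o)=P(\mathbf o_A\mid do(\mathbf o_{\mathbf O\setminus A}))$. We use three published facts (Tian & Pearl, 2003; Huang & Valtorta, 2006; Shpitser & Pearl, 2006; Shpitser, 2023).

- **(F1)** $Q[A]$ depends only on $A$ and its parents. It is the product of $Q[C]$ over the c-components $C$ of the induced graph $G[A]$, and it determines each factor. If $A'$ is ancestral in $G[A]$, then $Q[A']$ is a marginal of $Q[A]$. For $j$ in a district $K$,
$$p_j(\mathbf o):=P(o_j\mid\mathbf o_{<j})=Q[K_{\le j}]/Q[K_{<j}].$$
- **(F2)** $\nu(S)=\sum_{\mathbf o_{D_S}}o_Y\,Q[D_S](\mathbf o)$, with $\mathbf o_S=\mathbf v_S$. It is identifiable from $P$ if and only if $Q[D_S]$ is. In that case each $Q[D_S\cap K]$ is obtained from $Q[K]$ by products, quotients and sums over variables in $K$.
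- **(F3)** $\nu(S)$ is unidentifiable from $P$ if and only if there is a *hedge*. This is a pair of bidirected-connected sets $H\subseteq F$ such that $H\subseteq D_S$, $F\cap S\neq\emptyset$, and every vertex of $F$ has a directed path to $H$ inside $F$. A hedge can be found in polynomial time if one exists.

**Shapley Value.** With $n=|X|$, the do-Shapley value (Heskes et al., 2020; Jung et al., 2022) is
$$\phi^{\rm Sh}_i=\sum_{S\subseteq X\setminus i}\frac1n\binom{n-1}{|S|}^{-1}\{\nu(S\cup i)-\nu(S)\}.\tag{1}$$

### 2.1. Problem Definition

A *contribution measure* is any map $\phi$ from models to $\mathbb R^X$. It need not be linear or continuous, and it may depend on more than the game.

The *data* are a fixed list of distributions $P(\mathbf o_A\mid do(\mathbf o_B))$ with $Y\notin B$, each known for all values of its arguments. *Observational data* consist of $P(\mathbf o)$ alone.

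Two models are *indistinguishable* if they have the same domains, the same $\mathbf v$ and the same data. A quantity is *identifiable* if indistinguishable models always agree on it. Domain sizes are unrestricted in Secs. 3 and 4. We write $\mathcal I$ for the family of coalitions $S$ whose value $\nu(S)$ is identifiable.

## 3. Axioms and the Games They Constrain

For binary $Y$, the first three axioms of Jung et al. read as follows.

**Axiom 1.**

- **(A1) Perfect assignment:** $\sum_i\phi_i=\nu(X)-\nu(\emptyset)$.
- **(A2) Causal irrelevance:** $\phi_i=0$ if $i$ is *irrelevant*, that is, if $\nu(S\cup i)=\nu(S)$ for all $S$.
- **(A3) Causal symmetry:** $\phi_i=\phi_j$ if $\nu(S\cup i)=\nu(S\cup j)$ for all $S\subseteq X\setminus\{i,j\}$.

The do-Shapley value satisfies all three. They leave most allocations undetermined, but they do fix some.

Call $D\subseteq\mathbf O$ *rooted* if it contains $Y$ and each of its vertices has a directed path to $Y$ inside $D$. Put $\chi_D(S)=\mathbb 1\{S\cap D=\emptyset\}$. Call a game $g:2^X\to\mathbb R$ *compatible* if $g(S)$ depends only on $D_S$.

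**Lemma 1 (Forced allocations).** *The games $\chi_D$, with $D$ rooted, span the compatible games. Each has a positive multiple that is the game of a model. If $\nu=c\chi_D$, then (A1)–(A3) force $\phi_i=-c/|D\cap X|$ for $i\in D\cap X$, and $\phi_i=0$ otherwise.*

The next lemma reduces questions about arbitrary measures to questions about games.

**Lemma 2 (Realization).** *Fix any data. Let $g_1,\dots,g_m$ be compatible games that agree on $\mathcal I$. For some $c>0$ there are mutually indistinguishable models with games $cg_1,\dots,cg_m$.*

The proof runs models side by side, which allows games to be multiplied as well as added. Multiplication isolates any single unidentifiable value.

### 3.1. Relation with Other Work

**do-Shapley values.** Jung et al. (2022) call the do-Shapley value identifiable when every $\nu(S)$ is. Witter et al. (2026) show that singletons suffice for this, and Lemma 3 below is a version of their result. Grouping coalitions by $D_S$ is due to Parafita et al. (2025) and Witter et al. None of these results excludes other measures.

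**Cooperative games.** The forcing argument in Lemma 1 is Shapley's (1953). Allocations along chains of coalitions appear in Weber (1988), and with restricted coalitions in Faigle & Kern (1992) and Aguilera et al. (2010). There the available coalitions are given. Here they arise from confounding, and a measure may use the whole data distribution. The impossibility theorems of Bilodeau et al. (2024) address a different question, namely what linear attributions reveal about a predictor.

**Robust estimation.** Molina et al. (2017) construct multiply robust estimating functions for factorized likelihoods. Jung et al. (2021), Bhattacharya et al. (2022) and Guo & Nabi (2024) give debiased estimators under hidden confounding.

We use the black-box minimax framework of Balakrishnan et al. (2023), in which Jin & Syrgkanis (2025) prove first-order debiasing optimal for a class of regression functionals. Our mixture argument follows Robins & Ritov (1997). These lower bounds concern a fixed estimand. Ours holds for every estimand obeying the axioms, in the model constrained by $G$.

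## 4. Identification of Causal Contributions

**Lemma 3.** *For observational data, $\mathcal I$ is closed under unions.*

A feature $x\neq i$ is a *bottleneck* for $i$ if every directed path from $i$ to $Y$ passes through $x$.

**Theorem 1 (No symmetric measure identifies more).** *For observational data and any feature $i$, the following are equivalent.*

*(a) Some measure satisfying (A1)–(A3) has an identifiable coordinate $\phi_i$.*

*(b) $\phi_i^{\rm Sh}$ is identifiable.*

*(c) $\{x\}\in\mathcal I$ for every feature $x$ that is not a bottleneck for $i$.*

*In particular, an identifiable measure satisfying (A1)–(A3) exists if and only if every $\nu(S)$ is identifiable.*

The definition of identifiability used by Jung et al., which asks for all $2^n$ effects, is thus forced by their first three axioms.

**Remark 1.** The freedom to choose domains matters. If all variables in Example 1 are binary, positivity allows $\nu(A)=\nu(B)$ only when the game is constant. Giving all credit to $B$ then satisfies all three axioms.

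We now give up symmetry and keep only (A1) and (A2).

**Definition 1 (Attribution chain).** An *attribution chain* consists of coalitions $\emptyset=S_0,S_1,\dots,S_m=X$ in $\mathcal I$ and features $i_1,\dots,i_m$ such that
$$D_{S_{t-1}\cup i_t}=D_{S_t\cup i_t}\qquad\text{for all }t.$$

Adding or removing $i_t$ is always a step of this form. A step may also change features whose remaining influence passes through $i_t$.

**Theorem 2 (Existence of an identifiable measure).** *For any data, an identifiable measure satisfying (A1) and (A2) exists if and only if an attribution chain exists. Given a chain, one such measure is*
$$\phi_i=\sum_{t:\,i_t=i}\{\nu(S_t)-\nu(S_{t-1})\}.\tag{2}$$

*If the total effect is identifiable but no chain exists, there are indistinguishable models $(M_i)_{i\in X}$ with the same nonzero total effect such that $i$ is irrelevant in $M_i$.*

*For observational data, Algorithm 1 finds a chain or correctly reports that none exists, in polynomial time.*

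By Lemma 3, every $T\subseteq X$ has a largest subset that is identifiable from observational data. We denote it by $\operatorname{int}(T)$.

> **Algorithm 1**
> 1. Set $S\leftarrow\emptyset$.
> 2. While some feature $i$ has $S':=\operatorname{int}(X\setminus D_{S\cup i})\neq S$, record the step $(S',i)$ and set $S\leftarrow S'$.
> 3. If $S=X$, return the recorded chain. Otherwise report that none exists.

**Example 2 (An effect that cannot be attributed).** *Let $X=\{A,B\}$ in the graph*
$$A\to Z\to Y,\qquad A\to C\to E\to B\to Y,\qquad A\leftrightarrow C,\quad A\leftrightarrow B,\quad A\leftrightarrow Y.$$
*There is no hedge for $\{A,B\}$, so the total effect is identifiable. However, $\{C\}\subset\{A,C\}$ is a hedge for $\{A\}$, and $\{A,Y\}\subset\{A,B,Y\}$ is one for $\{B\}$. Neither feature is a bottleneck for the other, so Algorithm 1 stops at $\emptyset$. Every method that divides the total effect using observational data must sometimes credit an irrelevant feature.*

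Under full attribution this cannot happen. Put $B_0=\emptyset$ and define layers by
$$L_t=\{x\in X\setminus B_{t-1}:B_{t-1}\cup x\in\mathcal I\},\qquad B_t=B_{t-1}\cup L_t.$$
The *layered do-Shapley value* gives each $i\in L_t$ its Shapley value in the game $A\mapsto\nu(B_{t-1}\cup A)$ on $L_t$. It is a Shapley value with priorities (Kalai & Samet, 1987; Frye et al., 2020), where identifiability sets the priorities.

**Corollary 1 (Full attribution).** *Consider full attribution and observational data. An identifiable measure satisfying (A1) and (A2) exists if and only if the total effect is identifiable. In that case the layers cover $X$, and the layered do-Shapley value is such a measure. It satisfies (A3) within each layer, and it equals $\phi^{\rm Sh}$ whenever $\phi^{\rm Sh}$ is identifiable.*

## 5. Estimation of Causal Contributions

Another measure might be identifiable on the same graphs and still be easier to estimate. With finitely many cells and nothing else, empirical frequencies already give the rate $N^{-1/2}$. Robustness matters when the mechanisms also depend on rich covariates.

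We therefore add an observed covariate $W\in[0,1]$ with unknown law. It receives no credit, and for each $w$ there is a model $M_w$. No smoothness in $w$ is assumed. The axioms apply to the averaged game $\nu(S)=\mathbb E[\nu_{M_W}(S)]$.

We fix the domains and $\mathbf v$, with at least three values for each variable other than $Y$. The *mechanism* of a district $K$ is $Q_K=Q[K]$, and all its entries are at least $\eta$. Here $\eta>0$ is fixed and small enough in terms of $G$ and the domains.

The analyst has $N$ i.i.d. observations of $(W,\mathbf O)$. The analyst also has fitted models $\hat M_w$ of the same kind, obtained from a separate sample and treated as fixed. For given $\epsilon_K\in[0,1]$, they satisfy
$$\mathbb E\,[d_K(W)^2]\le\epsilon_K^2,\qquad d_K(w)=\max_{\mathbf o}|Q_K(\mathbf o\mid w)-\hat Q_K(\mathbf o\mid w)|.\tag{3}$$

**Definition 2 (Minimax risk).** The risk of a measure $\phi$ is
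$$\mathfrak R(\phi)=\sup_{\hat M}\ \inf_{\hat\phi}\ \sup_{M\text{ satisfying (3)}}\mathbb E\max_{i}|\hat\phi_i-\phi_i(M)|.$$

Write $\epsilon_j$ for the error bound of the district containing $j$, and define
$$\rho=\max\Big\{\epsilon_{j_r}\min_{l<r}\epsilon_{j_l}\ :\ j_0\to j_1\to\dots\to j_r\text{ in }G,\ j_0\in X,\ r\ge1\Big\}.\tag{4}$$
Under full attribution, the last edge of a path has at least the value of the whole path. Hence $\rho=\max_{j\to k}\epsilon_j\epsilon_k$.

In this section, $c,C>0$ depend only on $G$, the domains and $\eta$.

**Theorem 3 (No symmetric measure has a faster rate).**

*(a) Every measure satisfying (A1)–(A3) has $\mathfrak R(\phi)\ge c\,(N^{-1/2}+\rho)$.*

*(b) $\mathfrak R(\phi^{\rm Sh})\le C\,(N^{-1/2}+\rho)$ in each of these cases:*

- *(i) attribution is full and $\phi^{\rm Sh}$ is identifiable from observational data;*
- *(ii) no feature lies in the same district as one of its children.*

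*In case (i), the estimator does not use the numbers $\epsilon_K$.*

For full attribution, Theorems 1 and 3 cover every graph. Either no measure satisfying the three axioms is identifiable, or the do-Shapley value is identifiable and has the best rate among them. Case (ii) is the graphical condition of Jung et al. (2022, Thm. 2), required only of the features.

**Remark 2 (Which errors matter).** In case (i), only mechanisms joined by a directed edge interact. If $\epsilon_K=N^{-\alpha_K}$, root-$N$ estimation is possible exactly when $\alpha_j+\alpha_k\ge1/2$ on every edge $j\to k$. For an edge inside a district $K$, this reads $\alpha_K\geq1/4$.

**Remark 3 (Comparison with double machine learning).** In the chain $V_1\to V_2\to Y$, suppose that the mechanism of $V_2$ is exact. Then $\rho=0$, however poor the other two fits are.

The DML estimator of $\nu(\{1\})$ in Jung et al. has bias $\mathbb E[(1-h/\hat h)(\hat\theta-\theta)]$, where $h=P(v_1\mid W)$ and $\theta=\mathbb E[Y\mid v_1,W]$. If its nuisances are computed from the same fitted mechanisms, this bias can have order $\epsilon_1\epsilon_Y$.

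Symmetry has a statistical price. Without it, only edges into the outcome matter on the following graphs.

**Corollary 2 (The best rate without symmetry).** *Suppose attribution is full and no parent of $Y$ lies in the district of $Y$. The infimum of $\mathfrak R(\phi)$ over measures satisfying (A1) and (A2) is, up to constants,*
$$N^{-1/2}+\epsilon_Y\max_{j\to Y}\epsilon_j.$$

## 6. Conclusion

Among measures with perfect assignment, irrelevance and symmetry, the do-Shapley value loses nothing in observational identifiability (Thm. 1). In the two cases of Thm. 3, it also loses nothing in rate. Dropping symmetry can help with both, and Thm. 2 says exactly when contributions can then be identified.

Three limitations remain. The constants in Sec. 5 can be exponential in the size of the graph. The lower bound is a worst case over fitted models. Finally, when attribution is not full and condition (ii) fails, we prove only the lower bound.

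# Appendix

## A. Proofs from Section 3

**Proof of Lemma 1.** For rooted $D$, we have $S\cap D=\emptyset$ if and only if $D\subseteq D_S$. So $\chi_D$ is compatible. The matrix $\chi_{D_T}(S)=\mathbb 1\{D_T\subseteq D_S\}$, indexed by the distinct sets $D_S$, is triangular with unit diagonal. Hence these games span.

To realize $\chi_D$, give each variable other than $Y$ the domain $\{-1,0,1\}$, the base law $\mu=(\frac14,\frac12,\frac14)$ and the value $v_j=0$. Give $Y$ the uniform base law. Let each $l\in D\setminus Y$ choose a child in $D$. This produces a tree directed towards $Y$. Draw each $j\in D$ with probability
$$\mu(o_j)\Big(1+\tfrac12\,o_j\prod_{l\text{ chose }j}o_l\Big),$$
and draw all other variables independently from $\mu$.

The conditional mean of $O_j$ is a positive constant times the product of its inputs, and distinct subtrees are independent. So the mean of $Y$ is a fixed positive constant, unless some vertex of $D$ is set to $0$, in which case it is zero.

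In the game $c\chi_D$, features outside $D$ are irrelevant and features inside $D$ are symmetric. The total effect is $-c$ when $D\cap X\ne\emptyset$. This gives the allocation. ∎

**Proof of Lemma 2.** Run finitely many models independently. Let each variable other than $Y$ be the tuple of its copies, and form $\mathbf v$ in the same way. Let $Y$ be a fixed, possibly randomized, function of its copies $Y_1,Y_2,\dots$.

Since $Y$ has no children, the result is compatible with $G$. Its data are determined by the data of the components. We use two choices of $Y$, both of which preserve positivity.

- $Y=Y_1Y_2$ gives the game $\nu_1\nu_2$.
- A coin with mean $\sum_l\lambda_lY_l$, where $\sum_l|\lambda_l|\le1$, gives the game $\sum_l\lambda_l\nu_l$.

By Lemma 1, every compatible game therefore has a positive multiple that is the game of a model.

Group the coalitions into classes according to $D_S$. The family $\mathcal I$ is a union of classes. For a class $\gamma$ outside $\mathcal I$, choose two indistinguishable models whose games differ on $\gamma$. Multiply both by a model whose game is a positive multiple of $\mathbb 1_\gamma$. This gives indistinguishable models $A_\gamma$ and $B_\gamma$ with games $a_\gamma\mathbb 1_\gamma$ and $b_\gamma\mathbb 1_\gamma$, where $a_\gamma\ne b_\gamma$.

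Now form one linear combination. For every $l\le m$ and every class $\gamma$ outside $\mathcal I$, include a separate copy of $A_\gamma$ with coefficient
$$\lambda_{l\gamma}=c\,\frac{g_l(\gamma)-g_1(\gamma)}{b_\gamma-a_\gamma}.$$
Add models from Lemma 1, with coefficients proportional to $c$, so that the combined game is $cg_1$. For small $c$, the absolute values of all coefficients sum to at most one.

Replacing $A_\gamma$ by $B_\gamma$ in all copies with index $l$ leaves the data unchanged and turns the game into $cg_l$. ∎

## B. Proofs from Section 4

**Proof of Lemma 3.** Let $S,T\in\mathcal I$. Given a model, replace all variables outside $D_S$ by independent uniform variables. The new observational law is a constant times $Q[D_S]$, which $P$ determines by (F2).

Apply (F2) for $T$ to the new model. Its factor for $D_T$ is a constant times the original $Q[D_S\cap D_T]$, so $P$ determines this as well. The set $D_{S\cup T}$ consists of the ancestors of $Y$ in $G[D_S\cap D_T]$. By (F1), $Q[D_{S\cup T}]$ is identifiable. ∎

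**Proof of Theorem 1.** Clearly (b) implies (a).

Assume (c). If $S$ contains a bottleneck for $i$, then $D_{S\cup i}=D_S$ and the corresponding term of (1) vanishes. Otherwise $S$ and $S\cup i$ are unions of identifiable singletons. Lemma 3 gives (b).

Suppose (c) fails at $x$. Put $D=D_{\{x\}}$ and $D'=D\cup x$. Both are rooted, and $i\in D'$ because $x$ is not a bottleneck for $i$. The games $\chi_D$ and $\chi_{D'}$ differ only at coalitions $S$ that contain $x$ and miss $D$. These have $D_S=D$, so they lie outside $\mathcal I$.

Lemma 2 gives indistinguishable models with games $c\chi_D$ and $c\chi_{D'}$. Let $m=|D\cap X|$. By Lemma 1, $\phi_i=-c/(m+1)$ in the second model. In the first, $\phi_i=0$ if $i=x$ and $\phi_i=-c/m$ otherwise. So (a) fails.

The last assertion follows from Lemma 3, because no feature is a bottleneck for itself. ∎

**Proof of Theorem 2.**

*Sufficiency.* The measure (2) is identifiable, and it satisfies (A1) by telescoping. If $i$ is irrelevant and $i_t=i$, then
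$$\nu(S_t)=\nu(S_t\cup i)=\nu(S_{t-1}\cup i)=\nu(S_{t-1}).$$
This gives (A2).

*Necessity.* The coalitions $\emptyset$ and $X$ lie in different classes. If either class is outside $\mathcal I$, apply Lemma 2 to its indicator and the zero game. The total effect is then unidentifiable, so no identifiable measure satisfies (A1).

Assume now that $\emptyset,X\in\mathcal I$ and that no chain exists. Let $\mathcal R\subseteq\mathcal I$ be the coalitions reachable from $\emptyset$ by the steps of Definition 1. Then $X\notin\mathcal R$. For each feature $i$, define
$$g_i(S)=\mathbb 1\{D_{S\cup i}=D_{T\cup i}\text{ for some }T\in\mathcal R\}.$$
This game is compatible, and $i$ is irrelevant in it. On $\mathcal I$ it equals $\mathbb 1_{\mathcal R}$, whatever $i$ is.

Lemma 2 gives indistinguishable models $M_i$ with games $cg_i$, each with total effect $-c$. An identifiable measure assigns one vector to all of them. Axiom (A2), applied in $M_i$, makes its $i$th coordinate zero for every $i$. This contradicts (A1).

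*The algorithm.* In each step, $S\subsetneq S'\subseteq X\setminus D_{S\cup i}$. Hence $D_{S'\cup i}=D_{S\cup i}$, so the step is valid. There are at most $n$ steps.

Let $S^*$ be the final set, and consider any attribution chain. If $S_{t-1}\subseteq S^*$, then
$$S_t\subseteq X\setminus D_{S_t\cup i_t}=X\setminus D_{S_{t-1}\cup i_t}\subseteq X\setminus D_{S^*\cup i_t}.$$
Since $S_t\in\mathcal I$, the stopping rule gives $S_t\subseteq S^*$. So $S^*=X$ whenever a chain exists.

It remains to compute $\operatorname{int}(T)$. If $T\notin\mathcal I$, find a hedge $H\subseteq F$ for $T$. It is also a hedge for every $T'\subseteq T$ that meets $F$, because $D_T\subseteq D_{T'}$. Thus $\operatorname{int}(T)=\operatorname{int}(T\setminus F)$, and at most $n$ such reductions are needed. ∎

**Proof of Corollary 1.** Necessity follows from (A1).

Suppose $X\in\mathcal I$. We show that every $S\in\mathcal I$ with $S\ne X$ can be enlarged by one feature within $\mathcal I$. If $D_S=\{Y\}$, any feature will do. Otherwise $D_S$ is not bidirected-connected, since $\{Y\}\subset D_S$ would then be a hedge for $X$.

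Let $i$ be the last vertex of $D_S$ outside the c-component of $Y$ in $G[D_S]$. It has no child in its own c-component. By (F1), summing $i$ out of that component's factor yields $Q[D_S\setminus i]$. Its marginal $Q[D_{S\cup i}]$ is therefore identifiable.

By induction and Lemma 3, every $B_{t-1}\cup A$ with $A\subseteq L_t$ is identifiable, and the layers cover $X$. The stated axioms follow from those of the Shapley value in each layer, with telescoping for (A1). If $\phi^{\rm Sh}$ is identifiable, Theorem 1 gives $L_1=X$. ∎

## C. Proofs from Section 5

### C.1. Proof of Theorem 3(a)

We use Le Cam's bound. Suppose two mixtures of sample laws are within total variation $1/2$. If the target is constant under each and the two constants differ by $\Delta$, the minimax risk is at least $\Delta/4$.

Take a path $j_0\to\dots\to j_r$ attaining (4), and extend it to $j_m=Y$. Let $D$ be the vertex set of the extended path. For $l<m$, choose a function $z_l$ from the domain of $j_l$ onto $\{-1,0,1\}$ that vanishes at $v_{j_l}$. Choose a positive law $\mu_l$ under which $z_l$ has law $(\frac14,\frac12,\frac14)$. Let $z_m=Y$, let $\mu_m$ be uniform, and put $z_{-1}=1$.

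The fitted model does not depend on $w$ and uses no confounders. Variables off the path are independent and uniform. On the path,
$$\hat p_l=\mu_l\,(1+\tfrac12z_lz_{l-1})\quad(l\ne r),\qquad \hat p_r=\mu_r.$$

*The alternative.* Let $M^\tau$ replace $\hat p_r$ by $\mu_r(1+\tau z_rz_{r-1})$. As in Lemma 1, its game is $c_0\tau\chi_D$ for a constant $c_0>0$. The axioms force $|\phi_{j_0}|\ge c_0\tau/m$. We take
$$a=\tfrac18\min_{l<r}\epsilon_{j_l},\qquad b=\tfrac18\epsilon_{j_r},\qquad\tau=ab/r.$$

*The null models.* For $l<r$, the function $s_l=z_l-z_{l-1}/4$ has conditional mean zero under $\hat p_l$. For $\sigma=\pm1$, let $M^{l,\sigma}$ change two factors of the fitted model:
$$p_l=\hat p_l\,(1+\sigma a\,4^{l+1-r}s_l),\qquad p_r=\mu_r\,\{1+(4^{-r}\tau+\sigma b)z_r\}.$$
The relative changes are at most $\epsilon_{j_l}/4$ and $\epsilon_{j_r}/4$. So $d_K\le\epsilon_K$ for all $K$, even if both vertices share a district. The same holds for $M^\tau$. All mechanisms are at least $\eta$ when $\eta$ is small.

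In $M^{l,\sigma}$, the vertex $j_r$ ignores its parents. Hence $j_0$ is irrelevant.

Telescoping gives $\sum_{l<r}4^{l+1-r}s_l=z_{r-1}-4^{-r}$. The uniform average of the observational laws of the $M^{l,\sigma}$ is therefore
$$\hat P\Big\{1+4^{-r}\tau z_r+\frac{ab}{r}z_r(z_{r-1}-4^{-r})\Big\}=\hat P\,(1+\tau z_rz_{r-1}).$$
This is exactly the observational law of $M^\tau$.

*The two hypotheses.* Let $W$ be uniform. Under the first hypothesis, $M_w=M^\tau$ for all $w$. Under the second, split $[0,1]$ into $N^2$ equal cells and give each cell an independent, uniformly chosen $M^{l,\sigma}$. Every such assignment has $\phi_{j_0}=0$ by (A2).

With probability at least $1/2$, the $N$ covariates fall in distinct cells. Given such covariates, the two sample laws coincide. Le Cam's bound gives $\mathfrak R(\phi)\ge c\rho$.

*The term $N^{-1/2}$.* Let both the fitted and the true model equal $M^{1/2}$ for $w\le1/2$ and $M^0$ otherwise. Let $W$ be uniform within each half, with $q=P(W\le1/2)$ equal to $1/2$ or $1/2+1/(4\sqrt N)$.

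The game is $c_0q\chi_D/2$, so the forced values of $\phi_{j_0}$ differ by at least $cN^{-1/2}$. The Kullback–Leibler divergence of the second sample law from the first is at most $1/4$. Pinsker's inequality and Le Cam's bound complete the proof. ∎

### C.2. From exact identities to bias bounds

Fix $w$ and suppress it. Let $\sim$ be a reflexive, symmetric relation on districts. A district is *wrong* if $Q_K\ne\hat Q_K$. Call $Q=(Q_K)$ *admissible* if its wrong districts are pairwise related.

Call $f(Q)$ *estimable* if there is a function $m$, depending on $\hat Q$ but not on $Q$, such that
$$f(Q)=\sum_{\mathbf u}m(\mathbf u)\prod_KQ_K(\mathbf u)\qquad\text{for all admissible }Q.$$
Every $m$ constructed below is built from the entries of $\hat Q$ by boundedly many arithmetic operations, with denominators bounded away from zero. So it is continuous in $\hat Q$ and bounded by $C$.

**Lemma C.1.** *Suppose $f$ is estimable by $m$ and is affine in each $Q_K$, with bounded coefficients. Then for every $Q$,*
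$$|f(Q)-\mathbb E_Q\,m(\mathbf O)|\le C\sum_{K\not\sim L}d_Kd_L.$$

*Proof.* The difference $\beta(Q)=f(Q)-\mathbb E_Q\,m(\mathbf O)$ is affine in each $Q_K$. Expand it around $\hat Q$ as $\sum_{\mathcal A}\beta_{\mathcal A}$, where $\beta_{\mathcal A}$ is multilinear in the differences $Q_K-\hat Q_K$ for $K\in\mathcal A$.

By inclusion–exclusion, $\beta_{\mathcal A}$ is an alternating sum of values of $\beta$. These are taken at families that use $Q_K$ on a subset of $\mathcal A$ and $\hat Q_K$ elsewhere. If the members of $\mathcal A$ are pairwise related, all these families are admissible, so $\beta_{\mathcal A}=0$. Otherwise $\mathcal A$ contains an unrelated pair $K,L$, and $|\beta_{\mathcal A}|\le Cd_Kd_L$. ∎

For each $S$ we construct such a function $m_{S,w}$. We estimate $\nu(S)$ by the sample mean of $m_{S,W}(\mathbf O)$ and substitute the estimates into (1).

The variance is at most $C/N$, and $\mathbb E[d_Kd_L]\le\epsilon_K\epsilon_L$ by Cauchy–Schwarz. For Theorem 3(b), it therefore suffices to bound the bias at each $w$ by $C\sum d_Kd_L$, summed over pairs with $\epsilon_K\epsilon_L\le\rho$.

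### C.3. Proof of Theorem 3(b), case (i)

Relate two distinct districts when no directed edge joins them.

**Lemma C.2.** *For any configurations $\mathbf u$ and $\mathbf o$, the product $Z_{\mathbf u,\mathbf o}=\prod_KQ_K(\mathbf u_K,\mathbf o_{-K})$ is estimable.*

*Proof.* For $j\in K$, put $\pi_j=p_j(\mathbf u_K,\mathbf o_{-K})$, and define $\hat\pi_j$ likewise. Then $Z_{\mathbf u,\mathbf o}=\prod_j\pi_j$.

Let $A$ range over vertex sets with at most one vertex in each district. Let $T_A$ be the set of vertices that precede a member of $A$ within its district. Telescoping within each district gives
$$Z_{\mathbf u,\mathbf o}=\sum_A\ \prod_{j\notin A\cup T_A}\hat\pi_j\ \prod_{t\in T_A}\pi_t\ \prod_{a\in A}(\pi_a-\hat\pi_a).\tag{5}$$
For admissible $Q$, a term vanishes unless the districts meeting $A$ are pairwise related. Fix such an $A$.

Let $J$ be the set of vertices that are parents of some $t\in A\cup T_A$ and lie outside the district of $t$. Then $J$ is disjoint from $A\cup T_A$. We claim that
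$$\prod_{j\in J}\frac{\mathbb 1\{O_j=o_j\}}{\hat p_j(\mathbf O)}\ \prod_{t\in T_A}\mathbb 1\{O_t=u_t\}\ \prod_{a\in A}\big(\mathbb 1\{O_a=u_a\}-\hat\pi_a\big)\tag{6}$$
has mean $\prod_{t\in T_A}\pi_t\prod_{a\in A}(\pi_a-\hat\pi_a)$ for admissible $Q$. Substituting (6) into (5) then proves the lemma.

Integrate the variables from last to first. On the event that the earlier indicators for $J\cup T_A$ equal one, (F1) shows the following.

- A vertex $t\in T_A$ contributes the constant $\pi_t$.
- A vertex $a\in A$ contributes the constant $\pi_a-\hat\pi_a$.
- A vertex $j\in J$ whose district is not wrong contributes $1$.

This proves the claim unless $J$ meets a wrong district. In that case, let $j$ be the last vertex of $J$ in a wrong district. It precedes some $a\in A$ whose district is joined to its own by an edge. By admissibility, the district of $a$ is not wrong, so $\pi_a=\hat\pi_a$. The integration reaches $a$ before $j$ and yields zero, as claimed. ∎

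By Theorem 1, every $\nu(S)$ is identifiable. By (F1) and (F2), it is a signed sum of products $\prod_KQ[D_S\cap K](\mathbf o)$. Each factor is a function of the table $Q_K(\cdot,\mathbf o_{-K})$.

If $K$ contains no directed edge, this function is a marginal and hence linear.

If $K$ contains a directed edge, (F2) expresses the function without subtraction. Its first and second derivatives are therefore bounded on the cube of tables with entries in $[\eta,1]$. Replace it by its first-order Taylor polynomial at $\hat Q_K$, at a cost of $Cd_K^2$. This cost is allowed, because the edge inside $K$ gives $\epsilon_K^2\le\rho$. The constant term can be written as a linear function, since the table sums to one.

After these replacements, $\nu(S)$ becomes a bounded linear combination of the $Z_{\mathbf u,\mathbf o}$. Lemmas C.1 and C.2 bound the remaining bias by $C\sum d_Kd_L$, summed over districts joined by an edge. For these, $\epsilon_K\epsilon_L\le\rho$. The construction does not use the $\epsilon_K$. ∎

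### C.4. Proof of Theorem 3(b), case (ii)

Let $\sim$ be arbitrary for now. Write $\mathrm{Nb}(k)$ for the union of the districts related to the district of $k$. Let $\mathrm{Up}(k)$ be the set of vertices, including $k$, that have a directed path to $k$ inside $\mathrm{Nb}(k)$.

**Lemma C.3.** *If $\mathrm{Up}(k)\subseteq D$ for every $k\in D$, then $Q[D](\mathbf o)$ is estimable.*

The proof is by induction, for which we enlarge the setting. Consider any topologically ordered DAG on a set $U$, partitioned into *blocks* that play the role of districts. A set is *block-ancestral* if, with each vertex, it contains that vertex's parents in the same block.

A *system* is a family of functions $Q_K\geq\eta$, one for each block, with the following property. For block-ancestral $A\subseteq K$, the marginal $Q[A]:=\sum_{\mathbf o_{K\setminus A}}Q_K$ depends only on $A$ and its parents, and $Q[\emptyset]=1$. For block-ancestral $R$, put $Q[R]=\prod_KQ[R\cap K]$. By (F1), the mechanisms of a model form a system.

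*Restriction.* Let $R$ be block-ancestral, and let $F\subseteq R$ be ancestral in the graph induced on $R$. Fix the variables outside $U'=R\setminus F$ at $\mathbf o$, and put
$$Q'_{K\cap U'}=Q[K\cap R]\,/\,Q[K\cap F].$$
The denominators do not depend on the variables in $U'$. If $A$ is block-ancestral in $U'$, then $A\cup F$ is block-ancestral in $U$. It follows that $Q'$ is a system and that $Q'[A]=Q[A\cup F]/Q[F]$.

Restrict $\hat Q$ in the same way and keep the relation $\sim$. Admissibility is preserved, and the sets $\mathrm{Up}(k)$ can only shrink. Since $Q[F]\,Q'[U']=Q[R]$, we obtain:

**(R)** If $f'$ is estimable after restriction, then for admissible $Q$ the product $Q[F](\mathbf o)f'(Q')$ is a fixed linear combination of the values $Q[R](\mathbf u)$, with $\mathbf u=\mathbf o$ outside $U'$.

**Lemma C.4 (Splitting a source).** *Let $x$ be the first vertex, with block $K_x$. Suppose that $x\notin\mathrm{Up}(k)$ for all $k\ne x$. Let $\mathbf o'$ differ from $\mathbf o$ at most at $x$, and put*
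$$Z[R]=Q[R\cap K_x](\mathbf o')\prod_{K\ne K_x}Q[R\cap K](\mathbf o).$$
*Then $Z[U]$ is estimable.*

*Proof.* We use induction on $|U|$. The case $U=\{x\}$ is immediate.

Let $k\ne x$ be the last vertex and $K$ its block. Put $p_k=Q_K/Q[K\setminus k]$ and $\delta=p_k-\hat p_k$. Let $\tilde{\mathbf o}=\mathbf o'$ if $K=K_x$, and $\tilde{\mathbf o}=\mathbf o$ otherwise. Then
$$Z[U]=Z[U\setminus k]\,\hat p_k(\tilde{\mathbf o})+Z[U\setminus k]\,\delta(\tilde{\mathbf o}).$$
The first term is estimable by induction, because $Q[U\setminus k]$ is a marginal of $Q[U]$.

For the second term, note that $Q[U\setminus k]\,\delta=Q[U]-\hat p_k\,Q[U\setminus k]$ is estimable at every configuration. If $\delta$ is not identically zero, then $K$ is wrong. Every block outside $\mathrm{Nb}(k)$ then equals its fitted value, which is known and positive.

Put $R=\mathrm{Nb}(k)\setminus k$. We conclude that $Q[R](\mathbf u)\,\delta(\mathbf u)$ is estimable for every $\mathbf u$, and that it suffices to treat $Z[R]\,\delta(\tilde{\mathbf o})$. There are three cases.

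1. Suppose $x\notin R$. Then this quantity is $Q[R](\mathbf o)\,\delta(\mathbf o)$.

2. Suppose $K=K_x$. A child $l$ of $x$ in $\mathrm{Nb}(k)$ would have $x\in\mathrm{Up}(l)$, so there is none. The other blocks in $R$ therefore do not depend on $x$, and the quantity is $Q[R](\mathbf o')\,\delta(\mathbf o')$.

3. Suppose $x\in R$ and $K\ne K_x$. Let $F=\big(\bigcup_{l\in K}\mathrm{Up}(l)\big)\setminus k$. This set is ancestral in $R$ and omits $x$. Moreover, $\delta$ does not depend on $R\setminus F$. We have $Z[R]=Q[F](\mathbf o)\,Z'$, where $Z'$ is the split product for the restriction to $R\setminus F$. By induction and (R), $Z[R]\,\delta(\mathbf o)$ is a linear combination of the $Q[R](\mathbf u)\,\delta(\mathbf u)$. ∎

*Proof of Lemma C.3.* The hypothesis makes $D$ block-ancestral. We use induction on $|U|$, the empty case being trivial.

Let $x$ be the first vertex. Restrict with $R=U$ and $F=\{x\}$, at each value of $x$, and apply the induction hypothesis to $D\setminus x$. By (R), $Q[D\cup x](\mathbf u)$ is estimable for every $\mathbf u$. If $x\in D$, we are done.

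Otherwise restrict with $R=D\cup x$ and $F=\emptyset$. Lemma C.4 applies, because $x\notin\mathrm{Up}(k)$ for $k\in D$. By (R), $Z[D\cup x]$ is a linear combination of the values $Q[D\cup x](\mathbf u)$, so it is estimable. Summing it over $o'_x$ gives $Q[D](\mathbf o)$. ∎

Now let $K\sim L$ if $K=L$ or $\epsilon_K\epsilon_L>\rho$. By (F2) and Lemmas C.1 and C.3, it remains to show that $\mathrm{Up}(k)\subseteq D_S$ for all $k\in D_S$.

Suppose not, and let $K$ be the district of $k$. Every parent of a vertex in $D_S$ lies in $D_S\cup S$. So there is a path $j_0\to\dots\to j_r=k$ inside $\mathrm{Nb}(k)$ with $j_0\in S$.

If $j_0\notin K$, stop the path at its first vertex in $K$. Every earlier vertex $j$ has $\epsilon_j\epsilon_K>\rho$, which contradicts (4).

If $j_0\in K$, then $j_1\notin K$ by (ii). Hence $\epsilon_{j_0}\epsilon_{j_1}>\rho$, which again contradicts (4). ∎

### C.5. Proof of Corollary 2

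For the lower bound, apply the construction of Sec. C.1 to each edge $j\to Y$. The set $D$ then contains a single feature, so (A1) and (A2) already force the allocation.

For the upper bound, number the features $1,\dots,n$ in topological order. Put
$$\phi_t=\nu(\{t,\dots,n\})-\nu(\{t+1,\dots,n\}).$$
This measure satisfies (A1) and (A2). Relate all pairs of districts, except that the district of $Y$ is unrelated to the districts of the parents of $Y$.

Then $\mathrm{Up}(Y)=\{Y\}$, so each set $\{1,\dots,t\}\cup Y$ satisfies the hypothesis of Lemma C.3. The value $\nu(\{t+1,\dots,n\})$ is a linear function of $Q[\{1,\dots,t\}\cup Y]$. By Lemma C.1, it has an estimator with variance at most $C/N$ and bias at most $C\epsilon_Y\max_{j\to Y}\epsilon_j$. ∎
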